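# Reconstruction Bounds for Graph Spectral Diffusion via a Weighted Maximum

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion model can generate a graph by denoising either its whole adjacency matrix or only its eigenvalues. The main theorem of Luo, Mo and Pan bounds the reconstruction error of both models in terms of the score matching error. In this paper, we give a short, self-contained proof. It fixes a sample path and evaluates the triangle inequality at the time when the weighted error is largest. We also observe that the factor in the published bound is infinite, and we show that no finite factor is possible under the published hypothesis. The same short argument gives finite bounds at every positive stopping time. Under the stronger Lipschitz estimate used in the original proof, it gives factors $\exp(\mathcal O(n))$ and $\exp(\mathcal O(\sqrt n))$ at time zero, for graphs on $n$ nodes.

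## 1 Introduction

Generating a graph by diffusion means solving a reversed time Stochastic Differential Equation (SDE) in which a neural network stands in for the unknown score function [2], [3]. The standard graph model [4] runs this SDE on all $n^2$ entries of the adjacency matrix. The Graph Spectral Diffusion Model (GSDM) of Luo, Mo and Pan [1] fixes the eigenvectors and runs it on the $n$ eigenvalues.

The main theoretical result of [1], its Proposition 2, bounds the mean-square reconstruction error of each model by the score matching error times an explicit factor. The authors describe the two factors as being of order $\mathcal O(n^2\exp(n^2))$ and $\mathcal O(n\exp(n))$. Their proof squares the error, takes expectations, splits the result twice, applies Grönwall's inequality, and inserts a Gaussian moment estimate.

However, the exact and learned equations share their noise, so it cancels on every sample path. If squares and expectations are left until the end, the propagation of the error takes a single line.

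One feature of the statement needs care. Its factor contains the integral of the inverse noise variance, which diverges at time zero. Read literally, the theorem therefore says only that zero score error gives zero reconstruction error. We prove this literal statement, and we use the same argument to prove its finite forms. Our contributions are as follows.

- We prove Proposition 2 of [1] in full, along with a finite version at every positive stopping time. The tools are the triangle inequality, the maximum of a continuous function, and one use of Cauchy–Schwarz.
- Under the Lipschitz estimate used in the appendix of [1], we obtain the two announced orders and improve them to $\exp(\mathcal O(n))$ and $\exp(\mathcal O(\sqrt n))$.
- We show by an example that the hypothesis stated in [1] allows no finite factor at time zero.

## 2 Related Work

The closest stability proofs fall into two groups. The first compares laws. Kwon, Fan and Lee [5] differentiate the Wasserstein distance along two continuity equations. That distance is an infimum over couplings, so their bound does not itself control the coupled error studied in [1].

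The second group drives both processes with the same noise. It includes [1], the related bound of Huang and Birdal [6], and the coupling argument of Tang and Zhao [7, Theorem 5.5]. The shortest such proof known to us is that of Stéphanovitch [8, Proposition 1], which derives and integrates a differential inequality for the mean-square error. Sarkar [9, Theorem 6.2] compares individual trajectories of the probability flow ODE under a uniform bound on the score error.

The ingredients of our proof are classical. Cancelling a common additive noise is standard, and exponentially weighted maximum norms go back to Bielecki [10]. Our one-line step is a direct proof of the simplest case of the Grönwall–Bellman inequality [11], and we claim no novelty for it. Our point is that this step, taken path by path, suffices for the whole theorem.

Our example perturbs the score in the tails. Zhou [12] uses tail perturbations to make the moments of Euler samplers diverge. The example here is in continuous time and obeys the Lipschitz hypothesis of [1].

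## 3 Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean norm, which for matrices is the Frobenius norm. The least Lipschitz constant of a map is $\|\cdot\|_{\rm lip}$, and $x_+=\max(x,0)$. We set $0\cdot\infty=0$, which is the stricter convention for an upper bound.

The noise schedule $\sigma$ is bounded and measurable on $[0,1]$. Put
$$
b_t=\int_0^t\sigma_r^2\,dr,\qquad \Sigma_t^2=1-e^{-b_t}.
$$
The statement in [1] presupposes $\Sigma_t>0$ for $t>0$, and we assume this too. The function $\Sigma_t$ is nondecreasing, and
$$
\Sigma_t^2\le\min\{1,\ \|\sigma\|_\infty^2\,t\}.\tag{1}
$$

### 3.2 Score-based Diffusion and Reconstruction

The forward diffusion on $\mathbb R^d$ is $d\mathbf Z_t=-\frac12\sigma_t^2\mathbf Z_t\,dt+\sigma_t\,d\mathbf B_t$. Let $p_t$ be the density of $\mathbf Z_t$, and let $s(\cdot,t)$ be a score network. In integral form, the exact and learned reversed time SDEs are
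$$
\mathbf Z_t=\mathbf Z_1+\int_t^1\sigma_r^2\Big(\tfrac12\mathbf Z_r+\nabla\log p_r(\mathbf Z_r)\Big)dr+\mathbf N_t,\tag{2}
$$
$$
\widehat{\mathbf Z}_t=\mathbf Z_1+\int_t^1\sigma_r^2\Big(\tfrac12\widehat{\mathbf Z}_r+s(\widehat{\mathbf Z}_r,r)\Big)dr+\mathbf N_t.\tag{3}
$$
Here $\mathbf N_t=\int_1^t\sigma_r\,d\bar{\mathbf B}_r$ for a reversed time Brownian motion $\bar{\mathbf B}$ [2]. We use only the fact that $\mathbf N$ is the same in both equations.

The common starting point and common noise are the coupling used in [1, Appendix A.2]. As there, $\widehat{\mathbf Z}$ is taken to be a solution with continuous paths on $[0,1]$, and $\widehat{\mathbf Z}_0$ is the reconstruction.

The score matching error is
$$
\mathcal E=\int_0^1\mathbb E\,\|s(\mathbf Z_t,t)-\nabla\log p_t(\mathbf Z_t)\|^2\,dt .
$$
The definition in [1] leaves $t$ implicit, and the training algorithm there draws it uniformly. Our upper bounds remain true if the average over $t$ is replaced by a supremum.

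## 4 Methodology

Section 4.1 puts both graph models in the form (2)–(3). Section 4.2 makes the Lipschitz hypothesis explicit, and Section 4.3 states the results.

### 4.1 Standard and Spectral Graph Diffusion

Let $\mathbf A_0\in\mathbb R^{n\times n}$ be a random adjacency matrix, possibly weighted.

In the **standard model**, $\mathbf Z_t$ lists the entries of $\mathbf A_t$, and $d=n^2$. The network is $s_{\phi}$, its error is $\mathcal E(\phi)$, and the learned process is $\widehat{\mathbf A}^{\rm full}_t$.

In the **spectral model**, $\mathbf A_0=\mathbf U_0\,\mathrm{diag}(\mathbf Z_0)\,\mathbf U_0^\top$ with $\mathbf U_0$ orthogonal, and $d=n$. The matrix processes are
$$
\mathbf A_t=\mathbf U_0\,\mathrm{diag}(\mathbf Z_t)\,\mathbf U_0^\top,\qquad
\widehat{\mathbf A}^{\rm spec}_t=\mathbf U_0\,\mathrm{diag}(\widehat{\mathbf Z}_t)\,\mathbf U_0^\top .
$$
As in the proof in [1], the score, the network $s_{\varphi}$ and its error $\mathcal E(\varphi)$ are read in eigenvalue coordinates.

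Orthogonal conjugation preserves the Frobenius norm. Hence $\|\mathbf A_t-\widehat{\mathbf A}_t\|=\|\mathbf Z_t-\widehat{\mathbf Z}_t\|$ in both models. A statement without superscripts applies to either model, with its own $d$, $s$ and $\mathcal E$.

### 4.2 The Lipschitz Hypothesis

The theorem of [1] assumes that the Lipschitz norm of the network is at most a constant $L$ times the expected Lipschitz norm of the conditional score. Given $\mathbf Z_0$, the law of $\mathbf Z_t$ is $N(e^{-b_t/2}\mathbf Z_0,\Sigma_t^2\mathbf I)$. The conditional score is thus the affine map $\mathbf z\mapsto-\Sigma_t^{-2}(\mathbf z-e^{-b_t/2}\mathbf Z_0)$, and the hypothesis reads
$$
\|s(\cdot,t)\|_{\rm lip}\le L\,\Sigma_t^{-2},\qquad 0<t\le1.\tag{H1}
$$

The appendix of [1] instead bounds the Lipschitz norm of the conditional score by $\sqrt d\,\Sigma_t^{-1}/\|\mathbf Z_0\|$. For small $t$ this is less than the exact value $\Sigma_t^{-2}$. We therefore record the resulting estimate on the network as a separate hypothesis, with a constant $\kappa$:
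$$
\|s(\cdot,t)\|_{\rm lip}\le \kappa\sqrt d\;\Sigma_t^{-1},\qquad 0<t\le1.\tag{H2}
$$
Since $\Sigma_t\le1$, (H2) implies (H1) with $L=\kappa\sqrt d$.

### 4.3 Theoretical Analysis

Proposition 1 contains the theorem of [1] and its stopped version. Proposition 2 gives a finite factor at time zero under (H2), and Proposition 3 rules one out under (H1). For $K>0$ and $\delta\in[0,1]$, write
$$
\Phi_d(\delta)=1+dK\int_\delta^1\Sigma_t^{-2}\exp\Big(dK\int_t^1\Sigma_r^{-2}\,dr\Big)dt .
$$

**Proposition 1 (Reconstruction Bounds).** *Suppose that both networks satisfy (H1).*

*(a) For all constants $M,K>0$,*
$$
\mathbb E\|\mathbf A_0-\widehat{\mathbf A}_0^{\rm full}\|^2\le M\,\mathcal E(\phi)\,\Phi_{n^2}(0),\qquad
\mathbb E\|\mathbf A_0-\widehat{\mathbf A}_0^{\rm spec}\|^2\le M\,\mathcal E(\varphi)\,\Phi_{n}(0).
$$

*(b) If $M\ge\|\sigma\|_\infty^4$ and $dK\ge(1+2L)\|\sigma\|_\infty^2$, then for every $\delta\in(0,1]$ the factor $\Phi_d(\delta)$ is finite and*
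$$
\mathbb E\|\mathbf A_\delta-\widehat{\mathbf A}_\delta\|^2\le M\,\mathcal E\,\Phi_d(\delta).
$$

**Remark 1.** The proof is in Appendix A.1. Proposition 2 of [1] is part (a) with $M=C^2\|\sigma\|_\infty^4$ and $K=2ML/\mathbb E\|\mathbf A_0\|$, where $C$ is an absolute constant.

These same constants qualify for part (b) in the usual setting of unweighted graphs and $\|\sigma\|_\infty\ge1$. Take $C=2$, and enlarge $L$ to be at least $1$. Then $\mathbb E\|\mathbf A_0\|\le n\le d$, so $dK\ge8L\|\sigma\|_\infty^4\ge(1+2L)\|\sigma\|_\infty^2$.

**Proposition 2 (A Finite Factor at Time Zero).** *Under (H2),*
$$
\mathbb E\|\mathbf A_0-\widehat{\mathbf A}_0\|^2\le\|\sigma\|_\infty^4\,\mathcal E\,\exp\Big(b_1+2\kappa(b_1+2)\sqrt d\Big).
$$

**Remark 2.** The proof is in Appendix A.2. For fixed $\sigma$ and $\kappa$, the factor is $\exp(\mathcal O(n))$ in the standard model and $\exp(\mathcal O(\sqrt n))$ in the spectral model. Since $c\sqrt d\le d+c^2/4$ for every $c$, the orders announced in [1, Remark 2] follow.

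The gain comes from never squaring the Lipschitz constant: $\sigma_t^2\Sigma_t^{-1}$ is integrable, whereas $\Sigma_t^{-2}$ is not. The dependence on $n$ enters only through (H2).

**Proposition 3 (No Finite Factor under (H1)).** *Let $\sigma\equiv1$ and $n\ge1$. In either model, there are a law of $\mathbf A_0$, an absolute constant $c_0$, and score functions $s_\varepsilon$ for $0<\varepsilon\le\frac12$, such that each $s_\varepsilon$ satisfies (H1) with $L=1$ and*
$$
\mathcal E\le c_0,\qquad \mathbb E\|\mathbf A_0-\widehat{\mathbf A}_0\|^2\ge\varepsilon^{-2}.
$$

**Remark 3.** The proof is in Appendix A.3, and neither upper bound depends on it. It shows that the infinite factor $\Phi_d(0)$ cannot in general be replaced by a finite one, even one that depends on $n$, $L$, $\sigma$ and the data law.

## 5 Comparison with Earlier Proofs

**Baselines.** We compare the original proof, the optimal transport proof, and the shortest coupling proof known to us.

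| Proof | Quantity followed | Steps |
|---|---|---|
| Luo, Mo and Pan [1] | Mean-square error | Two splittings of squares, Grönwall's inequality with variable forcing, a Gaussian moment estimate |
| Kwon, Fan and Lee [5] | Wasserstein distance | Continuity equations, differentiation of the distance, an integrating factor |
| Stéphanovitch [8] | Mean-square error | Differentiation under the expectation, a bound on the cross term, integration of a differential inequality |
| This paper | Error on one path | The triangle inequality at a maximum point, then Cauchy–Schwarz |

**Results.** An argument that follows the mean-square error must know beforehand that this error is finite, or else localize. Ours needs neither step, because a continuous path attains its maximum. It also does not differentiate the error or cite a comparison theorem. The proofs in [5] and [8] do cover one-sided Lipschitz conditions, which ours does not. The theorem of [1] does not call for that generality.

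## 6 Conclusion

The reconstruction bounds for standard and spectral graph diffusion follow from one inequality at one point of each sample path. This proves the theorem of [1] and a finite version at every positive time. Under the Lipschitz estimate used in the original proof, it also gives better orders at time zero. Like the bounds in [1], ours concern score error only, and do not cover initialization, discretization or the sampling of eigenvectors.

## Appendix A: Proof Details

### A.1 Proof of Proposition 1

For any integrable function $g$ on $[\tau,1]$, the fundamental theorem of calculus gives
$$
1+\int_\tau^1 g_t\exp\Big(\int_t^1 g_r\,dr\Big)dt=\exp\Big(\int_\tau^1 g_t\,dt\Big).\tag{4}
$$
All of our upper bounds come from the following lemma.

**Lemma A.1 (Weighted Maximum Bound).** *Suppose $\|s(\cdot,t)\|_{\rm lip}\le\lambda_t$ for a deterministic function $\lambda$, and put $\ell_t=\sigma_t^2(\frac12+\lambda_t)$. If $\delta\in[0,1]$ and $\ell$ is integrable on $[\delta,1]$, then*
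$$
\mathbb E\|\mathbf Z_\delta-\widehat{\mathbf Z}_\delta\|^2\le\|\sigma\|_\infty^4\,\mathcal E\,\exp\Big(2\int_\delta^1\ell_t\,dt\Big).
$$

*Proof of Proposition 1.* Take $\lambda_t=L\Sigma_t^{-2}$. By (1),
$$
2\ell_t\le(1+2L)\|\sigma\|_\infty^2\,\Sigma_t^{-2}.
$$
This is bounded on $[\delta,1]$, so the lemma applies for every $\delta>0$. By (4), $\Phi_d(\delta)=\exp(dK\int_\delta^1\Sigma_t^{-2}dt)<\infty$, and (b) follows.

For (a), suppose first that $\mathcal E=0$. The lemma gives $\widehat{\mathbf Z}_{1/k}=\mathbf Z_{1/k}$ almost surely for all integers $k\ge1$, so $\widehat{\mathbf Z}_0=\mathbf Z_0$ by continuity. If $\mathcal E>0$, the right side of (a) is infinite, because (1) gives $\Phi_d(0)\ge dK\|\sigma\|_\infty^{-2}\int_0^1dt/t$. ∎

*Proof of Lemma A.1.* We may assume $\mathcal E<\infty$. Put
$$
\eta=\int_0^1\sigma_r^2\,\|s(\mathbf Z_r,r)-\nabla\log p_r(\mathbf Z_r)\|\,dr .
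$$
Cauchy–Schwarz gives $\mathbb E\eta^2\le\|\sigma\|_\infty^4\mathcal E$.

Fix a sample path and let $u_t=\|\mathbf Z_t-\widehat{\mathbf Z}_t\|$. Subtract (3) from (2), and add and subtract $s(\mathbf Z_r,r)$. The triangle inequality gives
$$
u_t\le\eta+\int_t^1\ell_ru_r\,dr,\qquad \delta\le t\le1.
$$
Let $w_t=\exp(\int_t^1\ell_r\,dr)$. The continuous function $u/w$ attains its maximum $m$ over $[\delta,1]$ at some point $\tau$. By (4),
$$
mw_\tau=u_\tau\le\eta+m\int_\tau^1\ell_rw_r\,dr=\eta+mw_\tau-m .
$$
Thus $m\le\eta$, and so $u_\delta\le\eta\,w_\delta$. Square this and take expectations. ∎

**Remark 4.** The argument also recovers the generic bound [1, Lemma A.1], with $C=2$, whenever its factor is finite. For a general Lipschitz forward drift $\mathbf f$, the proof above is unchanged with $\ell_t=\|\mathbf f(\cdot,t)\|_{\rm lip}+\sigma_t^2\|s(\cdot,t)\|_{\rm lip}$. Put
$$
F_t=4\sigma_t^4\|s(\cdot,t)\|_{\rm lip}^2+2\|\mathbf f(\cdot,t)\|_{\rm lip}^2 .
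$$
Then $2\ell_t\le1+\ell_t^2\le1+F_t$. As $e<4$, the mean-square error at time zero is at most $4\|\sigma\|_\infty^4\mathcal E\exp(\int_0^1F_t\,dt)$. By (4), this is the bound stated there.

### A.2 Proof of Proposition 2

*Proof.* The identity $2\Sigma_t\Sigma_t'=\sigma_t^2(1-\Sigma_t^2)$ shows that $b_t+2\log(1+\Sigma_t)$ is a primitive of $\sigma_t^2\Sigma_t^{-1}$ on $(0,1]$. This primitive tends to $0$ as $t\downarrow0$, so
$$
\int_0^1\sigma_t^2\,\Sigma_t^{-1}\,dt=b_1+2\log(1+\Sigma_1)\le b_1+2 .
$$
With $\lambda_t=\kappa\sqrt d\,\Sigma_t^{-1}$, we get $2\int_0^1\ell_t\,dt\le b_1+2\kappa(b_1+2)\sqrt d$. Now apply Lemma A.1 with $\delta=0$. ∎

### A.3 Proof of Proposition 3

*Proof.* Let $\mathbf A_0=\mathrm{diag}(\xi,0,\dots,0)$ with $\xi\sim N(0,1)$, and take $\mathbf U_0=\mathbf I$. In both models $\mathbf Z_0=(\xi,0,\dots,0)$. The first coordinate $Y_t$ of $\mathbf Z_t$ is standard normal for every $t$, and
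$$
\nabla\log p_t(\mathbf z)=-(z_1,\ \Sigma_t^{-2}z_2,\ \dots,\ \Sigma_t^{-2}z_d).
$$
With $\mathbf e_1$ the first basis vector, define
$$
s_\varepsilon(\mathbf z,t)=\nabla\log p_t(\mathbf z)+\mathbf 1_{\{t\ge\varepsilon\}}\;t^{-1}\big(z_1+10-t^{-1/2}\big)_+\,\mathbf e_1 .
$$

*Hypotheses.* This map acts coordinatewise, with slopes among $-1$, $t^{-1}-1$ and $-\Sigma_t^{-2}$. Since $\Sigma_t^2\le t\le1$, it satisfies (H1) with $L=1$. Equation (3) has a unique continuous solution on $[0,1]$: the first coordinate has a uniformly Lipschitz drift, and the other coordinates coincide with those of $\mathbf Z$.

*Score error.* Every real $x$ satisfies $(x-t^{-1/2})_+\le t|x|^3$. Hence $\mathcal E\le c_0:=\mathbb E(\xi+10)^6$.

*Reconstruction error.* Let $D_t$ be the first coordinate of $\widehat{\mathbf Z}_t-\mathbf Z_t$. It is absolutely continuous, with $D_1=0$ and, almost everywhere,
$$
-D_t'=-\tfrac12D_t+\mathbf 1_{\{t\ge\varepsilon\}}\,t^{-1}\big(D_t+Y_t+10-t^{-1/2}\big)_+ .
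$$
On $[0,\varepsilon]$ this gives $D_0=e^{-\varepsilon/2}D_\varepsilon$. On $[\varepsilon,1]$, the inequality $x_+\ge x$ gives
$$
-\big(te^{-t/2}D_t\big)'\ge e^{-t/2}\big(Y_t+10-t^{-1/2}\big).
$$
Integrating over $[\varepsilon,1]$, we obtain
$$
\varepsilon D_0\ge\int_\varepsilon^1e^{-t/2}\big(Y_t+10-t^{-1/2}\big)\,dt .
$$
Since $\mathbb EY_t=0$ and $\varepsilon\le\frac12$, the right side has mean at least $5e^{-1/2}-2>1$. Therefore $\mathbb E|D_0|\ge\varepsilon^{-1}$, and
$$
\mathbb E\|\mathbf A_0-\widehat{\mathbf A}_0\|^2\ge\mathbb ED_0^2\ge\varepsilon^{-2}.
$$
∎
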